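# Minimax Goodness-of-Fit Testing for Nonparametric Regression with Unbounded Alternatives and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a regression function in a Sobolev ball of order $s$, on a $d$-dimensional domain, must be before $n$ randomly placed noisy observations can distinguish it from zero. For Gaussian noise and $s>d/4$, the critical $L_2$ radius is known to be $n^{-2s/(4s+d)}$. Green, Balakrishnan and Tibshirani left the range $s\le d/4$ open. We show that the radius there is $n^{-s/d}$. For $s<d/4$, uniform design and zero boundary values, we also find the exact limit of the minimax error probability. It is a Poisson probability whose parameter is given by a Faber–Krahn constant. Both results extend to heteroscedastic noise of unknown law, and the rates cover every smoothness and every moment order $p>1$. The proofs adapt the analysis of Huber regression by Feng and Wu: we clip the responses at a diverging scale, localize the alternative to an effective hypothesis space of bounded functions, and compare the clipped and unclipped problems there.

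## 1 Introduction and Overview

This paper is about deciding from data whether a proposed regression function is correct. After the proposal is subtracted from the responses, the question becomes whether a regression function vanishes. The minimax theory of this problem is well developed when both the alternatives and the noise have enough moments. We treat the case where they may not, using tools that Feng and Wu [1] developed for robust estimation.

### 1.1 Goodness-of-fit testing under random design

Let $\mathcal X\subset\mathbb R^d$ be a bounded Lipschitz domain of volume one. We observe $n$ independent copies of $(x,y)$, where

$$y=f(x)+\xi,\qquad \mathbb E[\xi\mid x]=0 .$$

The input has an unknown density $w$ with $w_-\le w\le w_+$ on $\mathcal X$, for fixed constants $0<w_-\le1\le w_+$.

For $s>0$ put $|f|_s=\|(-\Delta)^{s/2}f\|_{L_2(\mathbb R^d)}$, so that $|f|_1=\|\nabla f\|_{L_2}$. For $M\ge1$, let $\mathcal F(M)$ consist of the restrictions to $\mathcal X$ of all $f\in H^s(\mathbb R^d)$ with $|f|_s\le M$. Let $\mathcal F_0(M)$ be the subclass obtained from functions that vanish outside $\mathcal X$. The usual Sobolev balls on $\mathcal X$ lie between these two classes, up to constant factors in $M$.

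Given one of these classes and a class $\mathcal N$ of conditional noise laws, the minimax error at radius $r$ is

$$\mathcal E_n(r)=\inf_{\text{tests}}\Big\{\sup_{f=0}\Pr(\text{reject})+\sup_{\|f\|\ge r}\Pr(\text{accept})\Big\}.$$

Here $\|\cdot\|$ is the Lebesgue $L_2$ norm, and both suprema also range over the design density and over $\mathcal N$. For a fixed $\alpha\in(0,1)$, the *critical radius* is $r_n=\inf\{r:\mathcal E_n(r)\le\alpha\}$.

### 1.2 A close-up example: first-order Sobolev functions

Take $s=1$, fixed $M$ and standard Gaussian noise. This is the class that underlies graph Laplacian regularization. Its critical radius is $n^{-2/(4+d)}$ for $d\le3$, and Green, Balakrishnan and Tibshirani [2] record it as unknown for $d\ge4$.

We show that it is $n^{-1/d}$. For $d\ge5$, the uniform design and the class $\mathcal F_0(M)$, we show more precisely that

$$\lim_{n\to\infty}\mathcal E_n\big(tMn^{-1/d}\big)=\exp\big(-\omega_d\,(j_d\,t)^d\big),\qquad t>0, \tag{1}$$

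where $\omega_d$ is the volume of the unit ball and $j_d$ is the first positive zero of the Bessel function $J_{d/2-1}$.

### 1.3 Testing rough alternatives: knowns and unknowns

In the Gaussian white noise model, the radius $n^{-2s/(4s+d)}$ and the exact error probabilities are due to Ingster and Ermakov; see [5, 6]. Ingster and Sapatinas [4] carried this theory over to regression with a uniform random design and Gaussian noise. Their argument needs a fourth-moment bound on the alternatives, and covers Sobolev balls with $s>d/4$.

For Hölder classes, whose members are bounded, Guerre and Lavergne [7] found the same threshold and a lower bound $n^{-1/4}$ below it. The sum of squared responses attains $n^{-1/4}$ if the noise is standard Gaussian and the alternatives are bounded in $L_4$. A Sobolev ball with $s<d/4$ is not bounded in $L_4$, and [3, Section 2.3.3] states that its testing rate is not known for $s\le d/4$.

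Two other lines of work are relevant. Blanchet, Chen, Lu and Ying [8] showed that narrow spikes govern the estimation of moments of rough Sobolev functions, and handled them by truncation. Huber regression with a growing scale is a standard way to estimate under weak moments [1, 9]. We know of no earlier minimax rates for the present testing problem when the noise variance is infinite.

### 1.4 Contributions to the literature

First, we answer the question of [2, 3]. For Gaussian noise and every $s>0$,

$$r_n\asymp Mn^{-s/d}+M(M^2n)^{-2s/(4s+d)} . \tag{2}$$

For fixed $M$ and $s<d/4$, this is polynomially larger than both the white noise radius and $n^{-1/4}$.

Second, we find the critical radius when the conditional $p$-th moment of the noise is only known to be bounded in $L_\gamma$, for all $p>1$ and $1\le\gamma\le\infty$ (Theorem 6). The upper and lower bounds match up to constants.

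Finally, when the term $Mn^{-s/d}$ strictly dominates, we compute the limit of $\mathcal E_n$ (Theorem 8). It equals $e^{-\nu}$ if $p$ exceeds the Sobolev exponent $2d/(d-2s)$, and $(1+\nu)e^{-\nu}$ if $p$ is below it. Here $\nu$ is the least expected number of design points in the support of an alternative.

**Road-map.** Section 2 identifies the distance that a sample can detect. Section 3 sets up the moment condition and the localization. Section 4 proves the comparison theorem, and Section 5 the main results. Sections 6 and 7 discuss them.

**Notation and convention.** We put $\beta=s/d$ and $\psi_\sigma(t)=\max\{-\sigma,\min\{t,\sigma\}\}$, the score of the Huber loss with scale $\sigma$. We write $A\preccurlyeq B$ for $A\le CB$, and $A\asymp B$ if the reverse bound also holds. The positive constants $c,C$ may depend on $\mathcal X,s,p,\gamma,w_\pm$ and, in statements about $r_n$, on $\alpha$. They never depend on $n$, $M$, $f$ or the tuning parameters. The $L_2$ and supremum norms on a set $Q$ are $\|\cdot\|_Q$ and $\|\cdot\|_{\infty,Q}$.

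## 2 A Sample Can Only Test What It Sees

A function can have a large norm and still vanish at every design point. This gives a lower bound that has no counterpart in the white noise model. A single-bump construction of this kind is also used in [8].

**Proposition 1.** *Let $\mathcal N$ be any nonempty noise class. If an alternative $f$ vanishes outside a set of volume $\nu/n$, then $\mathcal E_n(\|f\|)\ge(1-\nu/n)^n$. In particular, $r_n\ge cMn^{-\beta}$ over $\mathcal F_0(M)$ for all $n\ge C$.*

*Proof.* Use the uniform design and the same noise law under both hypotheses. The two samples can be coupled to coincide whenever no design point falls in the set, which proves the first claim.

For the second, rescale a fixed smooth bump to a cube in $\mathcal X$ of volume $(1-\alpha)/(2n)$, and normalize it so that $|f|_s=M$. Then $\|f\|\asymp Mn^{-\beta}$ and $\mathcal E_n(\|f\|)\ge(1+\alpha)/2>\alpha$. ∎

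We therefore measure alternatives first by the *clipped norm*

$$H(f)=\|\psi_\sigma(f)\| ,$$

to which a very tall and narrow spike contributes little. We will build a test whose power depends on $H(f)$, and then study when a function with large $\|f\|$ can have small $H(f)$.

## 3 Do Unbounded Alternatives and Heavy Tails Need Separate Remedies?

Both difficulties make the response heavy-tailed. This section shows that a single clipping scale deals with both.

### 3.1 Locating the barrier in the classical analysis

Classical tests estimate the squared norm of a projection of $f$. We use piecewise polynomials.

For a real $N\ge1$, take a maximal $N^{-1/d}$-separated subset of $\mathcal X$ and partition $\mathcal X$ into its Voronoi cells. Each cell $Q$ lies in a ball of radius $N^{-1/d}$, and these balls have bounded overlap. By the interior cone condition, $\operatorname{vol}Q\asymp1/N$. Let $V_N$ be the space of functions that are polynomials of degree less than $s$ on each cell. Let $P$ be the orthogonal projection onto $V_N$, and $K$ its kernel.

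We use two standard facts:

$$\|u\|_{\infty,Q}^2\preccurlyeq N\|u\|_Q^2\quad(u\in V_N),\qquad\qquad \|f-Pf\|\preccurlyeq N^{-\beta}|f|_s . \tag{3}$$

The first follows from the multivariate Remez inequality [10]. The second is the Bramble–Hilbert lemma of integer or fractional order [11], summed over the balls. Both also hold for the tiling of $\mathbb R^d$ by cubes of volume $1/N$.

The first fact gives $|K|\preccurlyeq N$, and $K(x,x')=0$ unless $x$ and $x'$ share a cell. For $g\ge0$, let $\bar g$ be the function that equals the average of $g$ on each cell. Summing over cells, and using $\|\bar g\|_\infty\preccurlyeq\sqrt N\|\bar g\|$, we get for $u\in V_N$

$$\int g|u|\preccurlyeq\|\bar g\|\,\|u\|,\qquad \int gu^2\preccurlyeq\sqrt N\,\|\bar g\|\,\|u\|^2,\qquad \iint g(x)g(x')K(x,x')^2\preccurlyeq N\|\bar g\|^2 . \tag{4}$$

The classical statistic averages $y_iy_jK(x_i,x_j)$ over pairs. Its variance involves the fourth-order quantity $\int f^2(Pf)^2$ and the noise variance. Neither is uniformly controlled in our setting.

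### 3.2 Towards the heavy-tailed: a moment condition and a choice of scale

**Assumption 1.** For some $p>1$ and $\gamma\in[1,\infty]$, the function $a(x)=\mathbb E[|\xi|^p\mid x]$ satisfies $\|a\|_{L_\gamma(\mathcal X)}\le1$.

We denote this noise class by $\mathcal N(p,\gamma)$. The case $\gamma=2$ corresponds to the condition in [1], and $\gamma=1$ is an unconditional moment bound. Standard Gaussian noise belongs to $\mathcal N(2,\infty)$. Define

$$\theta=1-\frac1{\min\{p,2\}},\qquad \kappa=\max\Big\{\frac\theta2,\ \theta-\frac12+\frac1{p\gamma}\Big\}.$$

For $p>2$, Jensen's inequality gives $\mathcal N(p,\gamma)\subset\mathcal N(2,p\gamma/2)$, and the two classes have the same $\theta$ and $\kappa$. We may therefore assume $p\le2$ from here to the end of Section 5.1.

Over the same stretch we fix tuning parameters satisfying

$$N\ge1,\qquad \delta\ge\max\{MN^{-\beta},\,N^\kappa n^{-\theta}\},\qquad \sigma=\frac{\delta n}{\sqrt N}. \tag{5}$$

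We allow $N>n$.

**Lemma 2.** *The function $b=\sigma^{1-p}a$ satisfies*

$$\mathbb E[(|\xi|-\sigma/2)_+\mid x]\le2b(x),\qquad \mathbb E[\psi_\sigma(\xi)^2\mid x]\le\sigma b(x),\qquad \|\bar b\|\preccurlyeq\delta .$$

*Proof.* The first two claims follow from $(|t|-\sigma/2)_+\le(\sigma/2)^{1-p}|t|^p$ and $\psi_\sigma(t)^2\le\sigma^{2-p}|t|^p$.

Averaging over cells does not increase the $L_\gamma$ norm, and the cells have volume of order $1/N$. Hence $\|\bar a\|\preccurlyeq N^{(1/\gamma-1/2)_+}$. Since $p\theta=p-1$ and $p\kappa=(p-1)/2+(1/\gamma-1/2)_+$,

$$\|\bar b\|\preccurlyeq\delta^{1-p}\,n^{1-p}\,N^{(p-1)/2+(1/\gamma-1/2)_+}=\delta^{1-p}(N^\kappa n^{-\theta})^p\le\delta .\qquad∎$$

### 3.3 Towards the unbounded: an effective space of alternatives

Following [1], we work in the effective hypothesis space

$$\mathcal H_\sigma=\{u\in V_N:\|u\|_\infty\le\sigma/2\}.$$

In [1], a penalty confines the estimator to such a space with high probability. Nothing confines an alternative, so we shrink it into $\mathcal H_\sigma$ one cell at a time. On each cell $Q$ put

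$$u_f=\min\Big\{1,\ \frac{\sigma}{2\|Pf\|_{\infty,Q}}\Big\}\,Pf .$$

This function is used only in the analysis.

**Lemma 3.** *For every $f\in\mathcal F(M)$,*

$$H(f)\preccurlyeq\|u_f\|+\delta,\qquad H(f)\ge\min\{\|f\|,\ c\,\delta n/N\}-C\delta .$$

*Proof.* The map $\psi_\sigma$ is 1-Lipschitz, so (3) and (5) give $|H(f)-H(Pf)|\le\|f-Pf\|\preccurlyeq\delta$.

On each cell, either $u_f=Pf$ or $\|u_f\|_{\infty,Q}=\sigma/2$. In both cases

$$|u_f|\le|\psi_\sigma(Pf)|\le2\|u_f\|_{\infty,Q}\quad\text{on }Q.$$

By (3), $\|u_f\|\le H(Pf)\preccurlyeq\|u_f\|$. This gives the first claim.

If no cell is shrunk, then $\|u_f\|=\|Pf\|\ge\|f\|-C\delta$. If some cell is shrunk, then (3) gives $\|u_f\|\ge c\sigma/\sqrt N=c\,\delta n/N$. This gives the second claim. ∎

## 4 Clipped Responses Are Calibrated to the Clipped Norm

Clipping changes the conditional mean of the response from $f$ to $g(x)=\mathbb E[\psi_\sigma(y)\mid x]$. With skewed noise, $g$ can be nonzero even under the null. The next theorem shows that the projected signal $S=\|P(gw)\|$ is nevertheless equivalent to $H(f)$, up to an error of order $\delta$. It requires no bound on $\|f\|_\infty$.

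**Theorem 4.** *Under Assumption 1 and (5), every $f\in\mathcal F(M)$ satisfies*

$$cH(f)-C\delta\le S\le C\,(H(f)+\delta).$$

*Proof.* The function $G_x(t)=\mathbb E[\psi_\sigma(t+\xi)\mid x]$ is nondecreasing, 1-Lipschitz and bounded by $\sigma$ in absolute value, and $g(x)=G_x(f(x))$. Because the noise is centered, Lemma 2 gives

$$|G_x(t)-t|\le\mathbb E[(|t+\xi|-\sigma)_+\mid x]\le2b(x)\qquad\text{for }|t|\le\sigma/2 . \tag{6}$$

It follows that $|g|\le\min\{|f|,2\sigma\}+|G_x(0)|\le2|\psi_\sigma(f)|+2b$. Now $S$ is the supremum of $\int gwu$ over unit vectors $u\in V_N$. The upper bound thus follows from (4) and Lemma 2.

For the lower bound take $u=u_f$. Since $u\,(Pf-u)\ge0$, monotonicity gives $u\,G_x(Pf)\ge u\,G_x(u)$. Since $u\in\mathcal H_\sigma$, we may apply (6) to it. Hence, pointwise,

$$ug\ \ge\ u\,G_x(Pf)-|u|\,|f-Pf|\ \ge\ u^2-|u|\,\big(2b+|f-Pf|\big).$$

Integrating against $w$, and using (3), (4) and Lemma 2, we obtain

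$$S\|u\|\ge\int ugw\ge w_-\|u\|^2-C\delta\|u\| .$$

Thus $S\ge w_-\|u\|-C\delta$, and the first claim of Lemma 3 completes the proof. ∎

## 5 Error Analysis, Minimax Rates and Exact Limits

### 5.1 Error analysis of the clipped statistic

For $n\ge2$ define

$$U=\frac1{n(n-1)}\sum_{i\ne j}\psi_\sigma(y_i)\,\psi_\sigma(y_j)\,K(x_i,x_j).$$

**Theorem 5.** *Let Assumption 1 and (5) hold. There is a constant $L_0$ such that, for $L\ge L_0$, the test that rejects when $U>L\delta^2$ errs with probability at most $C/L$, both under the null and under every $f\in\mathcal F(M)$ with $H(f)\ge L\delta$.*

*Proof.* Write $H=H(f)$. Since $K$ is a projection kernel, $\mathbb EU=S^2$.

Let $v(x)=\mathbb E[\psi_\sigma(y)^2\mid x]$. From $|\psi_\sigma(y)|\le|\psi_\sigma(f)|+|\psi_\sigma(\xi)|$ and Lemma 2, we get $v\le2\sigma(|\psi_\sigma(f)|+b)$. Therefore

$$\frac{\sqrt N}{n}\|\bar v\|\preccurlyeq\frac{\sigma\sqrt N}{n}(H+\delta)=\delta(H+\delta).$$

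Hoeffding's variance formula for U-statistics, (4) and Theorem 4 now give

$$\begin{aligned}
\operatorname{Var}U&\preccurlyeq\frac1n\int v\,\big(P(gw)\big)^2+\frac1{n^2}\iint v(x)v(x')K(x,x')^2\\
&\preccurlyeq\delta(H+\delta)S^2+\delta^2(H+\delta)^2\ \preccurlyeq\ \delta(H+\delta)^3 .
\end{aligned}$$

Under the null, $H=0$. Then $\mathbb EU^2\preccurlyeq\delta^4$, so $\Pr(U>L\delta^2)\preccurlyeq L^{-2}$.

If $H\ge L\delta$ and $L_0$ is large enough, Theorem 4 gives $\mathbb EU\ge cH^2\ge2L\delta^2$. Chebyshev's inequality then gives $\Pr(U\le L\delta^2)\preccurlyeq\delta/H\le1/L$. ∎

### 5.2 Results on minimax rates

From now on $p>1$ is arbitrary.

**Theorem 6.** *Let the noise class be $\mathcal N(p,\gamma)$, and let the function class be $\mathcal F(M)$ or $\mathcal F_0(M)$. For all $s>0$, $M\ge1$ and $n\ge C$,*

$$r_n\asymp Mn^{-\beta}+M\,(Mn^{\theta})^{-\beta/(\beta+\kappa)} .$$

*If the noise is known to be standard Gaussian, the same holds with $\theta=1/2$ and $\kappa=1/4$, which is (2).*

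The proof needs one more lower bound. It uses Ingster's mixture method [5], with a noise law that is concentrated where the signal is.

**Proposition 7.** *In each setting of Theorem 6, $r_n\ge c\min\{MN^{-\beta},N^\kappa n^{-\theta}\}$ for every $N\in[1,n]$.*

*Proof.* Use the uniform design. Split a fixed cube in $\mathcal X$ into $J=\lceil N^{1/d}\rceil^d$ subcubes of side $h$, so that $c/N\le h^d\le1/N$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$. For $k\in\{1,J\}$, let $\varphi_1,\dots,\varphi_k$ be its rescalings to $k$ of the subcubes. Put

$$\varphi_e=\sum_{i\le k}e_i\varphi_i,\qquad e\in\{\pm1\}^k .$$

We have $|\varphi_e|_s\preccurlyeq N^\beta\|\varphi_e\|$. For integer orders this follows from scaling and the disjoint supports. For other orders it follows from $|f|_s\le|f|_m^{s/m}\|f\|^{1-s/m}$ with an integer $m>s$. So a multiple of $\varphi_e$ lies in $\mathcal F_0(M)$ once its norm is at most $cMN^{-\beta}$.

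Let $c_0>0$ be a small constant, and let $e,e'$ be independent uniform sign vectors.

*The class $\mathcal N(p,\gamma)$.* Put $\eta=kh^d$ and $\lambda=c_0/(nh^d\sqrt k)$. Then $\lambda\le1$, because $N\le n$. Let $(\pi,\zeta)=(\lambda,1)$ if $p\le2$, and $(\pi,\zeta)=(1,\sqrt\lambda)$ if $p>2$. Take

$$0<\tau\le\tfrac12\,(\pi\eta^{1/\gamma})^{-1/p}.$$

Outside the $k$ subcubes set $y=0$. Inside them let $y\in\{0,\pm\tau\}$, with

$$\Pr(y=\pm\tau\mid x)=\frac\pi2\big(1\pm\zeta\varphi_e(x)\big).$$

The regression function is $\pi\zeta\tau\varphi_e$, and the null law is obtained by setting $e=0$. Under all these laws, $a\le2^p\pi\tau^p\le\eta^{-1/\gamma}$ on a set of volume $\eta$, and $a=0$ elsewhere. So Assumption 1 holds.

The likelihood ratio of one observation is $1+\zeta\operatorname{sign}(y)\varphi_e(x)$, and $\pi\zeta^2=\lambda$. The $\chi^2$ divergence of the mixture over $e$ from the null therefore satisfies

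$$1+\chi^2=\mathbb E\Big(1+\lambda h^d\|\varphi\|^2\sum_ie_ie_i'\Big)^n\le\exp\big(k(n\lambda h^d)^2/2\big)=e^{c_0^2/2}.$$

At the largest allowed $\tau$, the regression function has norm of order $\lambda^\theta\eta^{1/2-1/(p\gamma)}$. This is of order $N^{\theta/2}n^{-\theta}$ for $k=J$, and of order $N^{\theta-1/2+1/(p\gamma)}n^{-\theta}$ for $k=1$. The larger of the two is $N^\kappa n^{-\theta}$.

*Gaussian noise.* Take $k=J$ and $f=\mu\varphi_e$ with $\mu^2\le c_0\sqrt N/n$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$1+\chi^2=\mathbb E\Big(\int_{\mathcal X}e^{\mu^2\varphi_e\varphi_{e'}}\Big)^n\le\exp\big(n\mu^4+k(n\mu^2h^d)^2/2\big)\le e^{2c_0^2}.$$

The largest allowed $\mu$ gives $\|f\|\asymp N^{1/4}n^{-1/2}$.

In both cases, decrease $\tau$ or $\mu$ if necessary so that the alternatives lie in $\mathcal F_0(M)$. Every test has total error at least $1-\sqrt{\chi^2}$, which exceeds $\alpha$ when $c_0$ is small. ∎

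*Proof of Theorem 6.* Let $N_*=(Mn^\theta)^{1/(\beta+\kappa)}\ge1$, the solution of $MN^{-\beta}=N^\kappa n^{-\theta}$. The claim is that $r_n\asymp M\min\{n,N_*\}^{-\beta}$. The lower bound follows from Proposition 7 if $N_*\le n$, and from Proposition 1 otherwise.

For the upper bound, fix $L$ so that each error in Theorem 5 is at most $\alpha/2$. With the constants $c,C$ of Lemma 3, choose

$$N=\min\Big\{N_*,\ \frac{cn}{L+C}\Big\},\qquad \delta=MN^{-\beta}.$$

Then (5) holds once $n\ge(L+C)/c$. By Lemma 3, $\|f\|\ge(L+C)\delta$ implies $H(f)\ge L\delta$. Theorem 5 gives $r_n\le(L+C)\delta$, as required. ∎

### 5.3 Results on exact error probabilities

For fixed $M$, the first term in Theorem 6 strictly dominates exactly when

$$\beta<\theta-\kappa=\frac12-\frac1{\min\{p\gamma,\,2p,\,4\}} . \tag{7}$$

For Gaussian noise this condition reads $s<d/4$. Define the Faber–Krahn constant

$$\Lambda=\inf\Big\{\frac{|u|_s}{\|u\|}:\ 0\ne u\in H^s(\mathbb R^d),\ \operatorname{vol}\{u\ne0\}\le1\Big\}.$$

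It is positive by the Hölder and Sobolev inequalities. By scaling, every nonzero $u\in H^s(\mathbb R^d)$ satisfies

$$\operatorname{vol}\{u\ne0\}\ge\big(\Lambda\|u\|/|u|_s\big)^{1/\beta}. \tag{8}$$

For $s=1$, the Faber–Krahn inequality [12] says that the infimum is attained by the first Dirichlet eigenfunction of a ball. Thus $\Lambda=j_d\,\omega_d^{1/d}$, and (1) is a special case of the next theorem.

**Theorem 8.** *Let the design be uniform and the function class be $\mathcal F_0(M)$, with $M$ fixed. Assume (7). For $t>0$ put $\nu=(\Lambda t)^{d/s}$, and let $p^*=2d/(d-2s)$. Then*

$$\lim_{n\to\infty}\mathcal E_n\big(tMn^{-s/d}\big)=
\begin{cases}
e^{-\nu}&\text{for standard Gaussian noise, and for }\mathcal N(p,\gamma)\text{ with }p>p^*,\\
(1+\nu)e^{-\nu}&\text{for }\mathcal N(p,\gamma)\text{ with }p<p^*.
\end{cases}$$

The proof rests on the following dichotomy: a function that loses nearly all of its norm to clipping must be large on a set of nearly the Faber–Krahn volume. We prove it by concentration-compactness [13].

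**Proposition 9.** *Fix $t,\sigma_0>0$ and $\varepsilon\in(0,1)$, and put $\nu_\varepsilon=((1-\varepsilon)\Lambda t)^{1/\beta}$. There are $R,\eta>0$ such that every $F\in H^s(\mathbb R^d)$ with $\|F\|=1$ and $|F|_s\le1/t$ has one of the following properties:*

*(i) $\|\psi_{\sigma_0}(F)\|\ge\varepsilon/2$;*

*(ii) $|F|\ge\eta$ on a set of volume $\nu_\varepsilon$ and diameter at most $R$.*

*Proof.* Suppose not. Then for each $m$ there is an $F_m$ that violates (i), and violates (ii) with $R=m$ and $\eta=1/m$. By (3), we can fix a cubic tiling of $\mathbb R^d$ so fine that $\|F_m-PF_m\|\le\varepsilon/8$ for all $m$.

Call a cube $Q$ *heavy* if $\|PF_m\|_{\infty,Q}>\sigma_0$. By (3), the number of heavy cubes is bounded uniformly in $m$. On the union $D$ of the other cubes, $PF_m=\psi_{\sigma_0}(PF_m)$. Hence

$$\|F_m\|_D\le\|\psi_{\sigma_0}(F_m)\|+2\|F_m-PF_m\|\le3\varepsilon/4 .$$

The norm of $F_m$ on the heavy cubes is therefore at least $1-3\varepsilon/4$.

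Pass to a subsequence along which the number of heavy cubes is constant, and each difference of their centers is either constant or tends to infinity. This groups the cubes into finitely many clusters that drift apart. Choose a center $z_{m,j}$ in the $j$-th cluster. Along a further subsequence, $F_m(\cdot+z_{m,j})$ converges to some $u_j$ weakly in $H^s$. By Rellich's theorem it also converges in $L_2$ on bounded sets. Thus

$$\sum_j\|u_j\|^2\ge(1-3\varepsilon/4)^2 .$$

Let $\Phi_m=\sum_ju_j(\cdot-z_{m,j})$, and let $\langle\cdot,\cdot\rangle_s$ be the inner product of $|\cdot|_s$. Weak convergence gives $\langle F_m,\Phi_m\rangle_s\to\sum_j|u_j|_s^2$. Also $|\Phi_m|_s^2\to\sum_j|u_j|_s^2$, since the cross terms vanish by the Riemann–Lebesgue lemma. The Cauchy–Schwarz inequality now yields $\sum_j|u_j|_s^2\le t^{-2}$.

Some nonzero $u_j$ therefore has $\|u_j\|/|u_j|_s\ge(1-3\varepsilon/4)t$. By (8), $\operatorname{vol}\{u_j\ne0\}>\nu_\varepsilon$. Choose a ball $B$ and $\eta_0>0$ such that $\{z\in B:|u_j(z)|>2\eta_0\}$ has volume greater than $\nu_\varepsilon$. By convergence in $L_2(B)$, for large $m$ we have $|F_m|\ge\eta_0$ on a subset of $B+z_{m,j}$ of volume $\nu_\varepsilon$. This contradicts the choice of $F_m$. ∎

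*Proof of Theorem 8.* Write $r=tMn^{-\beta}$. Let $k=1$ in the first case of the theorem and $k=2$ in the second. The claimed limit is $\Pr(\operatorname{Poisson}(\nu)<k)$.

*Step 1: alternatives that survive clipping.* Fix $\varepsilon\in(0,1)$ and $L\ge L_0$, and set

$$\delta=\frac{\varepsilon r}{2L},\qquad N=\Big(\frac{2L}{\varepsilon t}\Big)^{1/\beta}n .$$

Then $MN^{-\beta}=\delta$, and $N^\kappa n^{-\theta}=o(\delta)$ by (7). So (5) holds for large $n$, with $\sigma=\sigma_0r\sqrt n$ for some $\sigma_0$ that does not depend on $n$. Take $R$ and $\eta$ from Proposition 9.

For an alternative $f$, define

$$F(z)=\frac{f(n^{-1/d}z)}{\sqrt n\,\|f\|}.$$

Then $\|F\|=1$, $|F|_s\le1/t$, and $|f(x)|\ge r\sqrt n\,|F(n^{1/d}x)|$. If $F$ has property (i), then

$$H(f)\ge r\|\psi_{\sigma_0}(F)\|\ge L\delta ,$$

and the test of Theorem 5 accepts with probability at most $C/L$.

*Step 2: the remaining alternatives.* Put $T=n^{1/2-\beta}/\log n$, and call an observation *large* if $|y_i|\ge T$. A second test rejects if there are $k$ large observations whose inputs form a set of diameter at most $Rn^{-1/d}$.

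Let $\gamma'=\min\{\gamma,2\}$. Condition (7) implies $p(1/2-\beta)>1/\gamma'$, so $q_n:=n^{1/\gamma'}T^{-p}\to0$.

Consider the null. For $k=1$ the rejection probability is at most $nT^{-p}$, which tends to zero because $p>p^*$. For $k=2$, Markov's inequality and Young's convolution inequality bound it by

$$n^2T^{-2p}\iint_{|x-x'|\le Rn^{-1/d}}a(x)a(x')=O\big(n^2T^{-2p}n^{-2+2/\gamma'}\big)=O(q_n^2).$$

Now suppose that $F$ has property (ii). For large $n$, we have $|f|\ge2T$ on a set $E\subset\mathcal X$ of volume $\nu_\varepsilon/n$ and diameter at most $Rn^{-1/d}$. By Hölder's inequality, the expected number of observations in $E$ with $|\xi_i|\ge T$ is at most $nT^{-p}\int_Ea=O(q_n)$. So the second test accepts with probability at most

$$\Pr\big(\operatorname{Bin}(n,\nu_\varepsilon/n)<k\big)+o(1),$$

uniformly in $f$. For Gaussian noise, both error estimates follow directly from $n\Pr(|\xi|\ge T)\to0$.

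Rejecting when either test rejects gives

$$\limsup_n\mathcal E_n(r)\le 2C/L+\Pr(\operatorname{Poisson}(\nu_\varepsilon)<k).$$

Letting $L\to\infty$ and $\varepsilon\to0$ proves the upper bound.

*Step 3: the lower bound for $k=1$.* Fix $\nu'>\nu$. Take a near-minimizer in the definition of $\Lambda$, multiply it by a wide smooth cutoff, and rescale. This gives a compactly supported $u$ with

$$\|u\|=1,\qquad |u|_s\le1/t,\qquad \nu_0:=\operatorname{vol}\{u\ne0\}\le\nu' .$$

For large $n$ there are $J\asymp n$ functions $f_j(x)=r\sqrt n\,u(n^{1/d}(x-c_j))$ with disjoint supports in $\mathcal X$. Each lies in $\mathcal F_0(M)$ and has norm $r$, and each set $E_j=\{f_j\ne0\}$ has volume $\nu_0/n$. Proposition 1 gives $\liminf_n\mathcal E_n(r)\ge e^{-\nu'}$. Now let $\nu'\downarrow\nu$.

*Step 4: the lower bound for $k=2$.* Keep the functions $f_j$. Put $A=n^{1/2-\beta}\log n$ and $\pi=A^{-p}$. Since $p<p^*$, we have $J\pi\to\infty$. The sets $E_j'=\{x\in E_j:|f_j(x)|\le A\}$ have a common volume $\nu_n/n$, and $\nu_n\to\nu_0$.

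Under the null law $\mathbb P_0$, for $x\in E_j'$ the response takes each of the values $\pm f_j(x)$ with probability $\pi/2$. In all other cases it is zero. The alternative $\mathbb P_j$ sets $y=f_j(x)$ on $E_j$ and agrees with $\mathbb P_0$ elsewhere. Its regression function is $f_j$, and $a\le1$ under all these laws.

Define $W_j=1$ if no input falls in $E_j$. Define $W_j=2/\pi$ if exactly one input $x_i$ falls in $E_j$ and $y_i=f_j(x_i)$. Otherwise let $W_j=0$. As laws of the whole sample, $d\mathbb P_j\ge W_j\,d\mathbb P_0$. With $\bar W=J^{-1}\sum_jW_j$, it follows that

$$\mathcal E_n(r)\ge\mathbb E_0\min\{1,\bar W\}.$$

For $j\ne l$, direct counting gives

$$\begin{aligned}
\mathbb E_0W_j&=(1-\tfrac{\nu_0}n)^n+\nu_n(1-\tfrac{\nu_0}n)^{n-1}\to(1+\nu_0)e^{-\nu_0},\\
\mathbb E_0W_jW_l&=(1-\tfrac{2\nu_0}n)^n+2\nu_n(1-\tfrac{2\nu_0}n)^{n-1}+\tfrac{n-1}n\nu_n^2(1-\tfrac{2\nu_0}n)^{n-2}\to(1+\nu_0)^2e^{-2\nu_0}.
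\end{aligned}$$

Moreover $\mathbb E_0W_j^2\le2/\pi=o(J)$. Hence $\bar W\to(1+\nu_0)e^{-\nu_0}$ in $L_2(\mathbb P_0)$. This limit lies between $(1+\nu')e^{-\nu'}$ and $1$. Letting $\nu'\downarrow\nu$ completes the proof. ∎

For Gaussian noise, the optimal error can be reached without any tuning.

**Corollary 10.** *In the Gaussian case of Theorem 8, the test that rejects when $\sum_iy_i^2>n+\sqrt n\log n$ attains the limit $e^{-\nu}$, for every $s<d/4$, $M$ and $t$.*

*Proof.* Let $Z=\sum_if(x_i)^2$. Given the design, $\sum_iy_i^2$ has mean $n+Z$ and variance $2n+4Z$. So the null error tends to zero, and the conditional power tends to one uniformly on $\{Z\ge2\sqrt n\log n\}$.

With $F$ as in Step 1 and $z_i=n^{1/d}x_i$, we have $Z\ge nr^2\sum_iF(z_i)^2$. Since $\beta<1/4$, also $nr^2/(\sqrt n\log n)\to\infty$. It therefore suffices that $\sum_iF(z_i)^2$ exceed a positive constant.

Apply Proposition 9 with $\sigma_0=\varepsilon^2$. In case (i), $\sum_i\psi_{\sigma_0}(F(z_i))^2$ has mean $\mu\ge\varepsilon^2/4$ and variance at most $\sigma_0^2\mu$. It is thus at least $\varepsilon^2/8$, except with probability at most $16\varepsilon^2$. In case (ii), $\sum_iF(z_i)^2\ge\eta^2$, except with probability at most $e^{-\nu_\varepsilon}$. Let $\varepsilon\to0$. ∎

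### 5.4 From estimation to testing: what is borrowed and what is new

**(A) Localization.** The constraint $\|u\|_\infty\le\sigma/2$ comes from [1], where it is imposed on an estimator. Here it is imposed on a shrunken copy of the alternative. A shrunken cell keeps norm of order $\delta n/N$, which is why the proof of Theorem 6 stops at $N\asymp n$. Proposition 1 shows that this restriction loses nothing.

**(B) Comparison.** As in [1], the clipping bias is bounded by $\sigma^{1-p}a(x)$ on the effective space and then controlled by Cauchy–Schwarz. Monotonicity of the Huber score extends that comparison to unbounded alternatives.

**(C) The part lost to clipping.** Proposition 9 describes the functions that the effective space misses. This description is what turns the rate into an exact limit.

## 6 Further Discussion and Perspectives

### 6.1 Why does the classical radius fail?

The cause is the height of the alternatives. Take $p=2$, $\gamma\ge2$ and $M=1$, and apply Theorem 5 with $N=N_*$, even if $N_*>n$. Then $\delta=n^{-2s/(4s+d)}$ and $\sigma=1/\delta$. For every $s>0$, all alternatives bounded by $1/\delta$ are therefore detected at the classical radius. Only taller functions force the larger radius $n^{-s/d}$.

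### 6.2 What do heavy tails cost?

For fixed $M$, Theorem 6 includes the following cases.

| Noise | $r_n\asymp n^{-s/d}$ when | Order of $r_n$ otherwise |
|---|---|---|
| Gaussian, or $p\ge2$ and $p\gamma\ge4$ | $s/d\le1/4$ | $n^{-2s/(4s+d)}$ |
| $p<2$ and $\gamma\ge2$ | $s/d\le(p-1)/(2p)$ | $n^{-2(p-1)s/(2ps+(p-1)d)}$ |
| $p=2$ and $\gamma=1$ | never | $n^{-s/(2s+d)}$ |

For $p\le2$, the exponent $\kappa$ is constant on $\gamma\ge2$ and strictly larger for $\gamma<2$. The square integrability assumed in [1] is thus the weakest condition on this scale that matches a uniform moment bound at every smoothness. With only an unconditional variance bound, the testing radius equals the classical estimation rate.

Tails can also change the error without changing the rate. For $s<d/4$, one observation inside a spike reveals it under Gaussian noise. If only the conditional variance is bounded, that observation could be an outlier, and two are needed.

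## 7 Conclusion

The critical radius for testing a Sobolev regression function under random design and Gaussian noise is $n^{-s/d}$ throughout the range $s\le d/4$. One clipped statistic attains the optimal radius for every smoothness and every noise class $\mathcal N(p,\gamma)$. In the rough regime (7), the minimax error converges to the probability that a Poisson sample places too few points in a set of Faber–Krahn volume. We have not determined the exact limit at the boundary cases $\beta=\theta-\kappa$ and $p=p^*$, or for functions with nonzero boundary values, although Theorem 6 gives the rate in all of them. Adaptation to unknown smoothness beyond Corollary 10 also remains open.
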